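# Counterparty Risk and the Complexity of Financial Networks with Few Credit Default Swaps

Claude

*Autonomous unpublished manuscript*

### Abstract

A financial network of debt contracts can be cleared in polynomial time, but clearing is hard once banks also trade credit default swaps (CDSs). The known hard networks contain CDSs on many reference entities, and they remain hard if no CDS writer can default. We ask how few CDSs suffice for hardness, and whether it then matters who writes them.

Suppose that there are no default costs and that the error $\varepsilon$ is given in binary. We show that finding an $\varepsilon$-solution is PPAD-complete in debt networks with four CDSs on two reference entities. This hardness is caused by the default of the writers. With two reference entities, we give a polynomial-time algorithm whenever the CDSs on one of them have a single writer or only fully funded writers. With three reference entities, three CDSs from a fully funded writer are already hard. Together, these results classify the problem by the number of reference entities and the number of writers on each.

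With default costs, a single CDS makes it NP-complete to decide whether a solution exists. This holds for a constant $\varepsilon$, provided that defaulting banks pass on a positive share of their incoming payments.

## 1 Introduction

A bank that buys a credit default swap (CDS) depends on two other banks. The *reference entity* determines how much it is owed, which is *fundamental risk*. The *writer* of the contract may be unable to pay that amount, which is *counterparty risk*. The rescue of AIG in 2008 showed that the second dependence can be as important as the first.

Both enter the *clearing problem*, which asks what fraction of its liabilities each bank can pay after a shock. For networks of debt, the problem can be solved in polynomial time, even if defaults are costly (Eisenberg and Noe, 2001; Rogers and Veraart, 2013). Schuldenzucker, Seuken and Battiston (2017), henceforth SSB, proved that CDSs change this. With default costs, it is NP-complete to decide whether a solution exists. Without them, it is PPAD-complete to approximate one.

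SSB also looked for the origin of this complexity. The CDS writers in their hard instances never default, so they attribute it to fundamental risk. Those instances use new CDSs for every gate of a circuit, and SSB suggest that networks with few reference entities might be tractable. This leads to two questions about an arbitrary debt network to which only a handful of CDSs are added:

1. How many CDSs, on how many reference entities, make clearing hard?
2. At that boundary, does it matter whether the writers can default?

We answer both. With default costs, one CDS makes the existence problem NP-complete for a constant error $\varepsilon$. The exception is the case where defaulting banks lose all incoming payments, and there it takes two (Section 3).

Our main result concerns networks without default costs, with $\varepsilon$ given in binary. Four CDSs on two reference entities make it PPAD-complete to find an $\varepsilon$-solution, and hard even to find a consistent set of defaulting banks (Section 4). If the writers on either reference entity are *safe*, meaning that their external assets cover everything they could owe, the problem is solvable in polynomial time (Section 5). So at two reference entities, counterparty risk in CDSs decides the complexity. The full classification is as follows, where all safe writers on a reference entity count as one.

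| Reference entities | Writers | Finding an $\varepsilon$-solution |
|---|---|---|
| at most one | arbitrary | polynomial |
| two | a single writer on at least one | polynomial |
| two | at least two writers on each | PPAD-complete, with four CDSs |
| three or more | arbitrary | PPAD-complete, with three CDSs |

The hardness results in this table use an exponentially small $\varepsilon$ and notionals of very different magnitudes. We make no claim about constant $\varepsilon$ in these cases.

Later work has strengthened the results of SSB in other directions. Ioannidis, de Keijzer and Ventre (2022) showed that exact clearing is FIXP-complete. Explicit inapproximability constants are due to Ioannidis, de Keijzer and Ventre (2023) and to Dohn, Hansen and Klinkby (2024), who also proved $\exists\mathbb R$-completeness results. Closest to our second question is Čertík (2026). He determined the constant error at which clearing becomes easy: about $0.271$ in general and about $0.161$ with safe writers. The default of writers therefore already matters in a window of coarse errors, below which both cases are hard. In all of these reductions, the number of CDSs grows with the instance.

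Our classification resembles the one for bimatrix games, where rank one is easy (Adsul et al., 2011) and rank three is hard (Mehta, 2014). With safe writers, clearing is piecewise linear, and our proof for three reference entities is in the spirit of Mehta's. The main case, two reference entities with writers that can default, is nonlinear and needs different tools.

### Techniques Used

Without default costs, a bank that holds debt acts as a rectifier with nonnegative weights. If CDS payments are affine in the reference entities' losses, the debt network is therefore an input-convex network in the sense of Amos, Xu and Kolter (2017). Along a line, each bank changes its status at most twice. Our algorithm combines this with the classical bisection method for planar fixed points (see Hirsch, Papadimitriou and Vavasis, 1989). It needs the bound only along horizontal lines, so one reference entity can be left unrestricted.

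A defaulting writer divides its assets in a proportion that depends on the reference entity. Two such writers in a row produce a parabola. We show that rectifiers with nonnegative weights can cut one paraboloid into exponentially many small bumps, and can evaluate a Boolean circuit on the position of each bump while doing so. Depth is known to create exponentially many oscillations when negative weights are allowed (Telgarsky, 2016). Here the curvature supplied by the writers takes the place of those weights.

For three reference entities, we replace all negative weights by one negated sum. This idea goes back to Smale (1976) and to the slice functions of Berkowitz (1982).

### Basic Notation

We write $x^+=\max(0,x)$ and $[x]=\min(1,x^+)$, and $x=y\pm\varepsilon$ for $\|x-y\|_\infty\le\varepsilon$. The encoding length of a financial system $X$ is $|X|$. The letter $C$ denotes a bound of the form $2^{\mathrm{poly}(|X|)}$ for the system at hand. It may change from line to line.

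## 2 Financial Networks with Few Credit Default Swaps

### 2.1 The Model

We use the model of SSB. A *financial system* $X=(N,e,c,\alpha,\beta)$ has a set $N$ of banks, external assets $e_i\ge0$, and default cost parameters $\alpha,\beta\in[0,1]$. Bank $i$ owes $j$ a debt of notional $c^\emptyset_{i,j}\ge0$. A *CDS* is a triple of distinct banks with $c^k_{i,j}>0$, where $i$ is the writer, $j$ the holder and $k$ the reference entity. All numbers are rational. As in SSB, no bank owes debt to itself, and every CDS writer and every reference entity writes some debt.

Given *recovery rates* $r\in[0,1]^N$, the liabilities, assets, and assets after default costs are

$$l_{i,j}(r)=c^\emptyset_{i,j}+\sum_k(1-r_k)c^k_{i,j},\qquad l_i(r)=\sum_jl_{i,j}(r),$$

$$a_i(r)=e_i+\sum_jr_jl_{j,i}(r),\qquad a_i'(r)=\alpha e_i+\beta\sum_jr_jl_{j,i}(r).$$

Let $F_i(r)=1$ if $a_i(r)\ge l_i(r)$, and $F_i(r)=a_i'(r)/l_i(r)$ otherwise. An *exact solution* is a fixed point of $F$. We call $x_i=1-r_i$ the *loss* of bank $i$.

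### 2.2 Approximate Solutions

**Definition 1** (SSB). A vector $r$ is an *$\varepsilon$-solution* if every bank satisfies one of

- (S) $r_i=1\pm\varepsilon$ and $a_i(r)\ge(1-\varepsilon)l_i(r)$;
- (D) $r_i=a'_i(r)/l_i(r)\pm\varepsilon$ and $a_i(r)<(1+\varepsilon)l_i(r)$.

A set $D\subseteq N$ is an *$\varepsilon$-default set* if there is an $\varepsilon$-solution $r$ with $a_i(r)<(1+\varepsilon)l_i(r)$ for $i\in D$ and $a_i(r)\ge(1-\varepsilon)l_i(r)$ for $i\notin D$. We then call $r$ and $D$ *compatible*.

Every $\varepsilon$-solution yields the $\varepsilon$-default set $\{i: a_i(r)<l_i(r)\}$.

If $\alpha=\beta=1$, then $r$ is an $\varepsilon$-solution if and only if $F(r)=r\pm\varepsilon$ (SSB, Proposition 1). We write FindClearing for the problem of finding one, given such a system and a rational $\varepsilon>0$ in binary. Since $F$ is polynomial-time computable and $C$-Lipschitz, this problem is in PPAD (Etessami and Yannakakis, 2010, Proposition 2.2).

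### 2.3 Safe Writers and Profiles

**Definition 2.** A bank is *safe* if its external assets are at least the total notional of the contracts it writes. The *multiplicity* of a reference entity is the number of unsafe banks that write a CDS on it, plus one if some safe bank does. The *profile* of a system is the list of these multiplicities.

Our constructions contain a *sink*, which writes no contracts. Some contain a *source* $s$, which owes the sink a debt of 1 and has external assets of twice the total notional it writes. Thus $r_s=1\pm\varepsilon$ in every $\varepsilon$-solution with $\varepsilon\le1$. A *unit bank* writes no CDS and has total debt 1. Any part of this debt that we do not assign is owed to the sink.

## 3 The Complexity of Deciding Existence with One CDS

**Theorem 1.** *Fix $\alpha,\beta$ with $\beta>0$ and $(\alpha,\beta)\ne(1,1)$, and a sufficiently small constant $\varepsilon>0$. The following promise problem is NP-complete. Given a financial system with a single CDS, answer* Yes *if it has an exact solution and* No *if it has no $\varepsilon$-solution. This holds even if the writer is safe.*

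Membership is part of Theorem 1 of SSB. For hardness, we let the debt network guess an assignment and evaluate a monotone circuit. The CDS then rules out two kinds of bad guesses at once.

### 3.1 Switches

Let $\gamma=(\alpha+\beta)/2$ and $\Delta=1-\gamma>0$. Let $0<\omega\le\Delta/128$ and $\varepsilon\le\omega^2/3$.

A *switch* with threshold $\theta\in[0,2]$ is a unit bank with external assets $(1-\omega\theta)/2$. The source owes it the same amount, and each of its one or two *input banks* owes it $\omega$. Let $y$ be the sum of the input banks' recovery rates.

**Lemma 1** (Switch). *In an $\varepsilon$-solution, a switch is either* on*, with recovery rate $1\pm\varepsilon$, or* off*, with recovery rate $\gamma\pm3\omega$. It is on if $y\ge\theta+\omega$ and off if $y\le\theta-\omega$.*

*Proof.* We have
$$a=1+\omega(y-\theta)\pm\varepsilon/2,\qquad a'=\gamma+\omega(\beta y-\gamma\theta)\pm\varepsilon/2.$$
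So (S) makes the switch on and (D) makes it off. If $y\ge\theta+\omega$, then $a\ge1+\varepsilon$ and (D) fails. If $y\le\theta-\omega$, then $a<1-\varepsilon$ and (S) fails. □

We identify a switch with its bit $b$, so that its recovery rate is $\gamma+\Delta b\pm3\omega$. Since $\Delta/2-6\omega\ge\omega$, the thresholds $\gamma+\Delta/2$, $2\gamma+\Delta/2$ and $2\gamma+3\Delta/2$ implement COPY, OR and AND. Using trees of COPY switches, we can build any monotone circuit so that each switch is an input to at most three others.

### 3.2 Reducing Satisfiability to Existence of a Solution

*Proof of Theorem 1, hardness.* Let $\omega=\beta^2\Delta/128$ and let $\varphi$ be a CNF formula. For each literal, take two COPY switches that are each other's input, and call the literal on if the first one is. Build a monotone circuit with two output switches:

- $B$ is on if and only if some literal and its negation are both on.
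- $A$ is on if and only if $B$ is on or every clause contains a literal that is on.

If $A+B=1$, then $\varphi$ is satisfiable. Conversely, a satisfying assignment gives $A=1$ and $B=0$.

Add two switches $p,q$ and two unit banks $z,h$ without external assets. Each of $A,B,p,q$ owes $1/8$ to $z$. The source writes the only CDS, with notional $1/2$, reference entity $z$ and holder $h$. Both $z$ and $h$ have assets at most $1/2$, so they satisfy (D). With $V=A+B+p+q$ and $K=\frac\beta2(1-\frac{\beta\gamma}2)$, we obtain
$$r_z=\frac{\beta\gamma}2+\frac{\beta\Delta}8V\pm2\omega,\qquad r_h=K-8\omega V\pm2\omega.$$
Let $h$ be the only input of $p$ and of $q$, with thresholds $K-20\omega$ and $K-12\omega$. These are positive because $K\ge\beta/4$. By Lemma 1, $p$ is on exactly if $V\le2$, and $q$ is on exactly if $V\le1$.

Consider an $\varepsilon$-solution. If $V\le1$, then $p=q=1$, a contradiction. If $V\ge3$, then $p=q=0$, again a contradiction. Hence $V=2$, $p=1$ and $q=0$. So $A+B=1$ and $\varphi$ is satisfiable.

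Conversely, take a satisfying assignment. Prescribe the corresponding bits in the circuit, and $p=1$, $q=0$. Give recovery rate 1 to the source, the sink and the switches that are on. For all other banks, impose $r_i=a_i'(r)$. These banks have $a_i'\in[0,1]$ for every $r$, so the equations have a solution by Brouwer's theorem. The estimates above hold for it. Every switch therefore has its input on the prescribed side of its threshold, and $r$ is an exact solution. □

The assumption $\beta>0$ is needed.

**Proposition 1.** *Let $\beta=0$. With one reference entity, existence of an exact solution can be decided in polynomial time. With two CDSs and a sufficiently small constant $\varepsilon$, the promise problem of Theorem 1 is NP-complete.*

*Proof.* A sole reference entity $k$ writes no CDS, so $r_k$ is either $1$ or the constant $\alpha e_k/l_k$, the latter only if $e_k<l_k$. Freeze the CDS liabilities at either candidate. Then $F$ is monotone and each $F_i$ takes at most two values. Iteration from the top and from the bottom finds the greatest and the least fixed point in $O(|N|)$ steps. It suffices to test the first candidate against the greatest fixed point and the second against the least.

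For hardness, let $\omega=\Delta/128$. Consider a switch with threshold $\Delta/2$ that holds, in place of an input debt, a CDS of notional $\omega$ from $s$ on a switch with bit $b$. It has $y=\Delta(1-b)\pm4\omega$ and thus implements NOT. Build $A$ and $B$ as above, and add the loops $z_1=A\vee\neg z_1$ and $z_2=B\wedge\neg z_2$. They are consistent exactly if $A=1$ and $B=0$. The rest of the proof is unchanged. □

## 4 The Complexity of the Search Problem with Two Reference Entities

From now on, $\alpha=\beta=1$. This section proves our main result.

**Theorem 2.** FindClearing *is PPAD-complete for systems with four CDSs, two on each of two reference entities. For these systems, it is also PPAD-hard to find an $\varepsilon$-default set, with $\varepsilon$ given in binary.*

In particular, it is PPAD-hard to name the banks that default in some exact solution.

### 4.1 Planar Fixed Points

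We reduce from the following problem.

**Theorem** (Mehta, 2014, Theorem 14). *Given a circuit with rational constants and gates for addition, maximum and multiplication by a constant, computing a map $f:[0,1]^2\to[0,1]^2$, it is PPAD-hard to find a fixed point of $f$.*

By a standard argument, it suffices to find $\xi$ with $f(\xi)=\xi\pm\delta$, for a suitable $\delta\le1/4$ of polynomial length. Record which argument attains each maximum at $\xi$. On the polygon where these choices are correct, $f$ is affine. The least residual on this polygon is the value of a linear program whose size is polynomial and independent of $\xi$. If this value is at most $\delta$ and $\delta$ is small enough, it is zero.

### 4.2 Positive Circuits

**Definition 3.** A *positive circuit* on $\xi\in[0,1]^2$ is a sequence of gates $g_j=y_j^+$, where
$$y_j=p_j(\xi_1)+q_j(\xi_2)+\sum_{i<j}w_{ji}\,g_i.$$
Here $p_j,q_j$ are rational polynomials of degree at most two, and the weights $w_{ji}$ are rational and nonnegative.

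Such a circuit can never subtract one gate from another. We show that it can nevertheless draw any planar region described by a Boolean circuit.

A *cell of level $h$* is one of the $4^h$ closed dyadic squares of side $\sigma=2^{-h}$ in $[0,1]^2$. It has four *children* at level $h+1$, distinguished by their *position*. The positions of a cell and its ancestors form its $2h$ *address bits*. Its *color* is the pair of its row and column numbers modulo 9.

For a cell $Q$ with corners $c_1,\dots,c_4$, listed in a fixed order, let
$$P_{Q,u}(\xi)=1-\frac{\|\xi-c_u\|_2^2}{16\sigma^2},\qquad u=1,\dots,4.$$
We call the functions $P_{Q,u}^+$ the *bumps* of $Q$. They are at most 1 everywhere and at least $7/8$ on $Q$. They vanish at distance $4\sigma$ or more from $Q$. Distinct cells of the same level and color are at distance at least $8\sigma$. Therefore:

> $(*)$ At any point, at most one cell of a given level and color has a positive bump.

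**Lemma 2** (Refinement). *Let $Q'$ be a child of $Q$ and let $u'$ index one of its corners. There are convex weights $\kappa_1,\dots,\kappa_4$ and a number $\theta\in[23/32,3/4]$ such that*
$$P_{Q',u'}^+=4\Big(\sum_u\kappa_uP_{Q,u}^+-\theta\Big)^+ .$$
*These numbers are rational and depend only on $u'$ and the position of $Q'$.*

*Proof.* Write the corner $c'$ of $Q'$ as $\sum_u\kappa_uc_u$, using the bilinear interpolation weights. Then
$$\sum_u\kappa_u\|\xi-c_u\|_2^2=\|\xi-c'\|_2^2+v,\qquad v=\sum_u\kappa_u\|c_u-c'\|_2^2\le\sigma^2/2.$$
With $\theta=3/4-v/(16\sigma^2)$, this gives
$$P_{Q',u'}=4\Big(\sum_u\kappa_uP_{Q,u}-\theta\Big).$$
The claim follows at all points where the four values $P_{Q,u}$ are nonnegative.

Any other point is farther than $4\sigma$ from one corner of $Q$, and so farther than $2.5\sigma$ from every corner. All four values are then below $1-6.25/16<\theta$, and both sides of the claim vanish. □

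For a set $A$ of cells of one level and a color $\chi$, let $B_{A,\chi,u}$ be the sum of $P^+_{Q,u}$ over the cells $Q\in A$ of color $\chi$. A positive circuit *represents* $A$ if it has a gate for each of these $81\cdot4$ functions. Disjoint unions of represented sets can be represented by adding gates. The next lemma obtains intersections by moving down one level.

**Lemma 3** (Intersection). *Suppose that $A$ and $A'$ are represented sets of level $h$, and fix a position. With $O(1)$ more gates, we can represent the set $A''$ of children, in this position, of the cells in $A\cap A'$.*

*Proof.* Passing to the child in a fixed position permutes the colors, because 2 is invertible modulo 9. Let $\chi'$ be the image of $\chi$. With the numbers from Lemma 2, we claim that
$$B_{A'',\chi',u'}=4\Big(\sum_u\kappa_u\frac{B_{A,\chi,u}+B_{A',\chi,u}}2-\theta\Big)^+ .$$
Fix a point. By Lemma 2, a child has a positive bump there only if its parent does. If no cell of color $\chi$ has a positive bump, both sides vanish. Otherwise, by $(*)$, exactly one such cell $Q$ does.

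If $Q\in A\cap A'$, the claim is Lemma 2. If not, the left side vanishes. So does the right side, because the sum is at most $1/2<\theta$. □

**Lemma 4** (Drawing a Region). *Let $S$ be a set of cells of level $n$, given by a Boolean circuit on their address bits. In polynomial time, we can construct a positive circuit with a gate $G$ such that*

1. *$G\ge7/8$ on every cell of $S$;*
2. *$G=0$ at every point whose distance from all cells of $S$ is at least $4\cdot2^{-n}$.*

*The circuit also represents, for each $i$ and $b\in\{0,1\}$, the set $A_{i,b}$ of level-$n$ cells whose $i$-th address bit is $b$.*

*Proof.* Call a Boolean function on the cells of one level *represented* if the preimages of both 0 and 1 are. Constant functions on level 0 are represented, since each $P_{Q,u}$ is the sum of a quadratic in $\xi_1$ and a quadratic in $\xi_2$.

Let $\pi,\pi'$ be represented functions on level $h$. Consider a function on level $h+1$ that depends only on the position of a cell and on the values of $\pi,\pi'$ at its parent. Each of its preimages is a disjoint union of at most 16 sets of the kind in Lemma 3. It can thus be represented with $O(1)$ more gates. In one level, we can therefore copy any known bit, read a new address bit, or apply a binary Boolean gate to two known bits.

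Use the first $n$ levels to read all address bits. Use each further level to evaluate one gate of the Boolean circuit, copying all earlier values along. This takes polynomially many gates. At the last level, we have represented the set $A$ of all descendants of cells in $S$. The gate $G=\sum_\chi B_{A,\chi,1}$ has both properties. □

### 4.3 Reducing Positive Circuits to Financial Systems

Suppose that a unit bank holds only debt, namely $d_u$ from each bank $u$, and has external assets $1-\sum_ud_u-b\ge0$. We call $b$ its *bias*. Its assets are $1-b-\sum_ud_ux_u$, so its clearing condition is
$$x=\Big(b+\sum_ud_ux_u\Big)^+.\tag{1}$$
This provides the gates. The four CDSs will provide the polynomials and close the loop.

**Lemma 5** (Financial Positive Circuit). *Consider a positive circuit with two distinguished gates $G_1,G_2$. In polynomial time, we can construct a system with two CDSs on each of two reference entities, no other CDSs, and a bank $V_j$ for each gate $g_j$. For every $\varepsilon$-solution $r$, there is a point $\xi\in(0,1]^2$ such that:*

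1. *$1/\xi_k=1+G_k(\xi)\pm C\varepsilon$ for $k=1,2$.*
2. *If $D$ is compatible with $r$, then $V_j\in D$ implies $y_j(\xi)\ge-C\varepsilon$, and $V_j\notin D$ implies $y_j(\xi)\le C\varepsilon$.*

*Proof.* For $k=1,2$, we specify a reference entity $R_k$ and a notional $\Gamma_k$ below. Take two writers $W_k,W_k'$ and three unit banks $Y_{k,0},Y_{k,1},Y_{k,2}$. Bank $W_k$ has external assets 1, and the other four have none.

- $W_k$ owes a debt of 1 to $W_k'$ and writes a CDS of notional $\Gamma_k$ on $R_k$ to $Y_{k,0}$.
- $W_k'$ owes a debt of 1 to $Y_{k,2}$ and writes a CDS of notional $\Gamma_k$ on $R_k$ to $Y_{k,1}$.

Define $\xi_k=1/(1+\Gamma_kx_{R_k})$. Both writers have liabilities $1/\xi_k$. In an exact solution, their recovery rates are $\xi_k$ and $\xi_k^2$. Those of $Y_{k,0},Y_{k,1},Y_{k,2}$ are then
$$1-\xi_k,\qquad \xi_k(1-\xi_k),\qquad \xi_k^2 .$$
These three polynomials span all quadratics, and their sum is 1. Suppose that a quadratic has coefficients $t_0,t_1,t_2$ in this basis, and let $t^*$ be the largest. Then the quadratic equals a constant plus $\sum_a(t^*-t_a)\,x_{Y_{k,a}}$. We can therefore rewrite each gate as
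$$y_j=b_j+\sum_Yw_{jY}\,x_Y+\sum_{i<j}w_{ji}\,g_i,$$
with nonnegative weights, where $Y$ ranges over the six banks $Y_{k,a}$.

Let $1/\lambda$ be twice the sum of 1, all weights and all $|b_j|$. Let $V_j$ be a unit bank with bias $\lambda^jb_j$. It holds debt $\lambda^jw_{jY}$ from $Y$ and debt $\lambda^{j-i}w_{ji}$ from $V_i$. By the choice of $\lambda$, these debts total at most 1 at each debtor, and all external assets are nonnegative. By (1) and induction, in an exact solution $V_j$ has loss $\lambda^jg_j(\xi)$, and $l_{V_j}-a_{V_j}=\lambda^jy_j(\xi)$. If $G_k=g_j$, let $R_k=V_j$ and $\Gamma_k=\lambda^{-j}$.

Now let $r$ be an $\varepsilon$-solution, define $\xi$ from $r$ as above, and freeze all liabilities at their values under $r$. The contracts run acyclically from the writers to the banks $Y$, then through $V_1,V_2,\dots$, and to the sink. Each update is $C$-Lipschitz in the recovery rates of earlier banks. By induction, all recovery rates and assets are within $C\varepsilon$ of the values just computed for this $\xi$. Dividing by $\lambda^j$ gives both statements. □

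### 4.4 Recovering a Fixed Point from the Defaults

*Proof of Theorem 2.* Membership was noted in Section 2.2. It suffices to show hardness for default sets.

Let $f$ and $\delta$ be as in Section 4.1, and let $E_k(\xi)=f_k(\xi)-\xi_k$. Both functions $E_k$ have a Euclidean Lipschitz constant $\Lambda$ of polynomial length. Choose a polynomially bounded $n$ with $5\Lambda2^{-n}\le\delta/2$. If a cell of level $n$ is within distance $4\cdot2^{-n}$ of a point, then the values of $E_k$ at that point and at the center of the cell differ by at most $\delta/2$.

Let $S_k$ be the set of level-$n$ cells at whose center $E_k<0$. It is described by a Boolean circuit of polynomial size. Apply Lemma 4 to $S_k$, and let $G_k$ be $4/\delta$ times the resulting gate. For every color $\chi$, index $i$ and bit $b$, add a *detector* gate
$$\big(B_{A_{i,b},\chi,1}-\tfrac12\big)^+ .$$
Apply Lemma 5 to the combined circuit, and choose $\varepsilon$ with $C\varepsilon\le\delta/2$. Let $D$ be an $\varepsilon$-default set, and let $\xi$ be the point that belongs to a compatible $\varepsilon$-solution.

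We first show that $|E_k(\xi)|\le\delta/2$.

- Suppose that $E_k(\xi)<-\delta/2$. Then a cell containing $\xi$ lies in $S_k$, so $G_k(\xi)\ge7/(2\delta)$. By Lemma 5, $\xi_k\le\delta/2$. This gives $f_k(\xi)<0$, a contradiction.
- Suppose that $E_k(\xi)>\delta/2$. Then no cell within distance $4\cdot2^{-n}$ of $\xi$ lies in $S_k$, so $G_k(\xi)=0$. By Lemma 5, $\xi_k\ge1-\delta/2$. This gives $f_k(\xi)>1$, a contradiction.

It remains to locate $\xi$ using only $D$. By Lemma 5, the bank of a detector lies in $D$ if $B_{A_{i,b},\chi,1}(\xi)\ge7/8$. It lies in $D$ only if this value is positive.

Call a color *complete* if, for every $i$, the bank of one of its two detectors for $i$ lies in $D$. The color of a level-$n$ cell containing $\xi$ is complete. Take any complete color. By $(*)$, its detectors in $D$ spell out the address of the one cell of this color that has a positive bump at $\xi$. This cell is within distance $4\cdot2^{-n}$ of $\xi$. Its center therefore satisfies $|E_k|\le\delta$ for $k=1,2$, as required. □

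## 5 Structural Restrictions

The proof of Theorem 2 needs curvature in both coordinates. We now show that the problem is easy if one coordinate lacks it, and hard again if a third reference entity is allowed.

### 5.1 A Reference Entity with One Writer

**Theorem 3.** FindClearing *can be solved in time polynomial in $|X|$ and the length of $\varepsilon$ if there is at most one reference entity, or if there are two and one of them has multiplicity 1. If, in addition, all CDS writers are safe, an exact solution can be found in polynomial time.*

The number of CDSs is unrestricted, and any writer may be arbitrarily placed in the debt network.

Let $k_1,k_2$ be the reference entities, where $k_1$ has multiplicity 1. If there are fewer than two, add isolated banks to fill the roles, starting with $k_1$. Let $w$ be the unsafe writer on $k_1$ if there is one, and any safe bank otherwise. Let $U$ be the set of unsafe banks. Each of them writes debt. We fix the recovery rates of all safe banks at 1.

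We guess a pair $\tau\in[-1,2]^2$. Here $\tau_1$ stands for the payment per unit of notional on $k_1$, and $\tau_2$ for the loss of $k_2$. Put
$$b_{i,j}=c^\emptyset_{i,j}+[\tau_2]\,c^{k_2}_{i,j},\qquad b_i=\sum_jb_{i,j}.$$
Let $g_i$ and $h_i$ be the total notionals on $k_1$ that $i$ holds and writes. Note that $h_i=0$ for $i\in U\setminus\{w\}$. For a small rational $\eta>0$, define a map on $\mathbb R^U$ by
$$T_\tau(\rho)_i=\min\Big\{1,\ \frac{e_i+(g_i-h_i)\tau_1+(1-\eta)\sum_jb_{j,i}\,\rho_j}{b_i}\Big\},$$
where $\rho_j=1$ for safe $j$. We allow negative values, so that the map remains concave.

The map $T_\tau$ is monotone. It contracts the norm $\sum_{i\in U}b_i|\rho_i|$ by the factor $1-\eta$, so it has a unique fixed point $\rho(\tau)$. In this norm, every vector $\rho$ is within $\|T_\tau(\rho)-\rho\|/\eta$ of $\rho(\tau)$. Taking $\rho=0$ shows that $\rho(\tau)$ is bounded by $C/\eta$. Taking $\rho=\rho(\tau')$ then shows that it is $(C/\eta^2)$-Lipschitz in $\tau$.

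Let $r=r(\tau)=[\rho(\tau)]$, coordinate by coordinate, and define
$$\Psi(\tau)=\big(r_w(1-r_{k_1}),\ 1-r_{k_2}\big)\in[0,1]^2 .$$

**Lemma 6** (Consistent Guesses). *If $\Psi(\tau)=\tau\pm\delta$, then $r(\tau)$ is a $C(\eta+\delta/\eta)$-solution.*

*Proof.* Let $Z=\{i:\rho_i<0\}$. We have $\tau_1\ge-\delta$, and if $w\in Z$, then $|\tau_1|\le\delta$. So every $i\in Z$ satisfies
$$b_i\rho_i\ge-C\delta+(1-\eta)\sum_{j\in Z}b_{j,i}\,\rho_j .$$
Summing over $Z$ gives $\eta\sum_{i\in Z}b_i|\rho_i|\le C\delta$. Hence $\rho=r\pm C\delta/\eta$.

In the equation $\rho=T_\tau(\rho)$, replace $\rho$ by $r$, $\tau$ by $\Psi(\tau)$, and $1-\eta$ by 1. This introduces an error of at most $C(\eta+\delta/\eta)$. Let $o_i=h_i(1-r_{k_1})$. Every writer on $k_1$ has recovery rate $r_w$. After the replacement, we therefore have $l_i(r)=b_i+o_i$ and
$$r_i=\min\Big\{1,\frac{a_i(r)-r_io_i}{b_i}\Big\}\pm C(\eta+\delta/\eta),\qquad i\in U.$$
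The function $t\mapsto t-\min\{1,(a_i(r)-to_i)/b_i\}$ increases with slope at least 1 and vanishes at $t=F_i(r)$. So $r_i=F_i(r)\pm C(\eta+\delta/\eta)$. □

**Lemma 7** (Horizontal Lines). *For fixed rational $\tau_2$, the function $\tau_1\mapsto r(\tau)$ is piecewise affine with at most $4|U|+1$ pieces. These pieces can be computed in polynomial time.*

*Proof.* If $\rho\le T_\tau(\rho)$, then $\rho\le\rho(\tau)$, as we see by iterating $T_\tau$. For fixed $\tau_2$, the condition $\rho\le T_\tau(\rho)$ is a system of linear inequalities in $(\tau_1,\rho)$. So for $i\in U$ and $t\in\{0,1\}$, the set $\{\tau_1:\rho_i(\tau)\ge t\}$ is the projection of a polyhedron. It is an interval, and linear programming finds its endpoints.

Between consecutive endpoints, the sets $\{i:\rho_i=1\}$ and $\{i:\rho_i<0\}$ are constant. The coordinates below 1 solve a linear system that is nonsingular by the contraction property. Only its right-hand side depends on $\tau_1$, and it does so affinely. □

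**Lemma 8** (Rounding). *Suppose that all CDS writers are safe and that $\varepsilon\le2^{-p(|X|)}$, for a suitable polynomial $p$. Then an exact solution can be computed from any $\varepsilon$-default set $D$ in polynomial time.*

*Proof.* Fix $r_i=1$ for the safe banks. For each unsafe bank, $l_i$ is now constant and $a_i$ is affine in $r$. Minimize $\delta\ge0$ subject to $r\in[0,1]^N$ and the following constraints on the unsafe banks:

- $|r_i-a_i/l_i|\le\delta$ if $i\in D$;
- $r_i\ge1-\delta$ and $a_i/l_i\ge1-\delta$ if $i\notin D$.

A compatible $\varepsilon$-solution, with its safe coordinates raised to 1, shows that the optimum is at most $C\varepsilon$. The optimum is a rational number of length polynomial in $|X|$, so it is zero. Any optimal $r$ is an exact solution. □

*Proof of Theorem 3.* Put a grid of mesh $\nu=2^{-q}$ on $[-1,2]^2$, and let $E=\Psi(\tau)-\tau$. Label a grid point

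- 0 if $E_1<0$,
- 1 if $E_1\ge0$ and $E_2<0$,
- 2 if $E_1\ge0$ and $E_2\ge0$.

Call a grid edge *marked* if its ends have labels 1 and 2.

The right side of the square has only label 0. The bottom has no label 1, and the top has no label 2. The left side has only labels 1 and 2, so a segment of it contains an odd number of marked edges exactly if its ends differ. In particular, the boundary of the square contains an odd number of marked edges.

By Lemma 7, $E$ is piecewise quadratic on each row, with $O(|N|)$ pieces. Split each piece where a coordinate of $E$ changes its direction of monotonicity. Binary search then finds all changes of label in the row. We can thus count the marked edges on any horizontal segment in polynomial time.

If a rectangle has an odd number of marked boundary edges and we cut it in two, so does one of the parts. Bisect horizontally until the rectangle has height $\nu$, and then bisect vertically. Each vertical side that occurs is either a single edge or part of the left or right side of the square. So all parities can be computed.

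After $O(q)$ steps, we reach one grid square with an odd number of marked edges. Its corners have labels 1 and 2. They also include label 0, because a cycle with two labels changes label an even number of times. Both coordinates of $E$ thus take negative and nonnegative values on this square, and $E=0\pm C\nu/\eta^2$ at its corners.

By Lemma 6, a corner yields a $C(\eta+\nu/\eta^3)$-solution. Choose $\eta=\varepsilon/(2C)$ and $\nu\le\eta^4$. The statement about exact solutions follows from Lemma 8. □

### 5.2 A Third Reference Entity

**Theorem 4.** FindClearing *is PPAD-complete for systems with three CDSs on three reference entities, all written by one safe bank. For these systems, it is also PPAD-hard to find an $\varepsilon$-default set, with $\varepsilon$ given in binary.*

*Proof.* By Lemma 8, it suffices to show that an exact solution yields a fixed point of a map $f$ as in Section 4.1. Using $\max(a,b)=b+(a-b)^+$, write $f$ as a circuit with inputs $z_1,z_2$ and gates
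$$z_j=\Big(b_j+\sum_{i<j}w_{ji}z_i\Big)^+,\qquad j=3,\dots,n.$$
The weights may have either sign. Arrange that $z_{n-2+k}=1-f_k(z_1,z_2)$ for $k=1,2$.

Let $\mu=1/(4n)$, $\sigma_1=\sigma_2=1$, and $\sigma_j=\lambda^j$ for $j\ge3$. Choose $\lambda>0$ of polynomial length so small that
$$\tilde b_j=(1+\mu^2)\sigma_jb_j\qquad\text{and}\qquad\tilde w_{ji}=(1+\mu^2)\frac{\sigma_j}{\sigma_i}w_{ji}$$
are at most $\mu^2$ in absolute value. Set $\tilde w_{ji}=0$ for $i>j$.

Take unit banks $V_1,\dots,V_n$, with losses $x_1,\dots,x_n$, and two more unit banks $I$ and $H$. The source writes all three CDSs.

- $I$ has bias 0 and holds debt $\mu$ from every $V_i$. Thus $x_I=\mu\sum_ix_i$.
- $H$ has no external assets and holds a CDS of notional 1 on $I$. Thus $x_H=1-x_I$.
- For $j\ge3$, $V_j$ has bias $\tilde b_j-\mu$. It holds debt $\mu$ from $H$ and debt $\mu^2+\tilde w_{ji}\ge0$ from every $V_i$ with $i\ne j$.
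- For $k=1,2$, $V_k$ has no external assets and holds a CDS of notional $1/\sigma_{n-2+k}$ on $V_{n-2+k}$.

By the choice of $\mu$, the assigned debts total at most 1 at each debtor, and all external assets are nonnegative. For $j\ge3$, equation (1) becomes
$$x_j=\Big(\tilde b_j+\sum_{i<j}\tilde w_{ji}x_i-\mu^2x_j\Big)^+,$$
which is equivalent to
$$x_j=\frac1{1+\mu^2}\Big(\tilde b_j+\sum_{i<j}\tilde w_{ji}x_i\Big)^+ .$$
By induction, $x_j=\sigma_jz_j$, where the circuit is evaluated at $(x_1,x_2)$. For $k=1,2$, the assets of $V_k$ are then $1-f_k(x_1,x_2)$. Hence $x_k=f_k(x_1,x_2)$. □

**Corollary 1** (Classification). *Fix a profile. On systems with this profile and without default costs,* FindClearing *is solvable in polynomial time if the profile has at most one entry, or has two entries of which one is 1. For every other profile, it is PPAD-complete.*

*Proof.* The first case is Theorem 3. Any other profile arises from $(2,2)$ or $(1,1,1)$ by adding writers and reference entities. Add them to the instances of Theorem 2 or Theorem 4 as new banks, all of whose contracts are held by the sink. This does not affect the existing banks. □

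## 6 Conclusion

Very few CDSs are needed to make clearing hard. With default costs and $\beta>0$, one is enough, even for a constant error. Without default costs and at high precision, three are enough, and any two can be handled in polynomial time. In the worst case, then, a limit on the number of CDSs offers little protection: the debt network does the computing, and the CDSs only need to supply the feedback.

Our results also refine the diagnosis of SSB. With many reference entities, fundamental risk alone accounts for hardness. With two, it does not, and the possibility that writers default is what makes the problem PPAD-complete. Fully funding the writers on just one of the two reference entities restores a polynomial-time algorithm.

Two questions remain. Our hard instances with two reference entities have four unsafe writers, and we do not know whether one would suffice. Further, when writers are unsafe, Theorem 3 guarantees a small residual but not proximity to an exact solution. The complexity of that stronger kind of approximation is open for these profiles.
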